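\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\mR}{\mathcal R}
\newcommand{\indep}{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Layered Sufficient Dimension Reduction with Multimodal Predictors: A Comparison Theorem for Continuous Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression on several predictor objects can be reduced in layers, each scalar summary being a continuous function of one object and of the summaries in earlier layers. Reducing the objects separately is the case of one layer. We determine when one such architecture can replace another, with sufficiency required under every joint law of the predictors. If the object spaces contain cubes of an explicit finite dimension, then $\fb$ reduces every regression that $\fa$ reduces if and only if $\fa$ embeds in $\fb$. The embedding must keep the modality of each summary and the order between summaries of different modalities. For sequential reductions this is the subword order. For objects in infinite-dimensional Banach spaces or in the Wasserstein space, the failure without an embedding is total in the worst case. Some regression is then reduced exactly by $\fa$, while every reduction with architecture $\fb$ identifies two predictor values whose response laws are mutually singular. In particular, $L$ layers of any finite width cannot replace $L+1$ alternating scalar summaries. The proofs use covering dimension and de Rham cohomology, and need no bound on precision or smoothness.
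\end{abstract}

\noindent{\bf Keywords:} multimodal data $\cdot$ nonlinear sufficient dimension reduction $\cdot$ sequential reduction $\cdot$ intermediate fusion $\cdot$ covering dimension

%==============================================================
\section{Introduction}\label{sec:intro}
%==============================================================
Studies that record curves, images or distributions together with ordinary covariates must decide how each source is to be summarized. Sufficient dimension reduction asks that the summaries retain all information about the response. Soale (2026) develops this idea for a Euclidean predictor $X$ and an arbitrarily dependent object $Z$, building on partial (Chiaromonte et al., 2002), nonlinear (Lee et al., 2013) and sequential (Yin and Hilafu, 2015) reduction. The result is a pair $(B^\top X,T(Z))$. Soale observes that this pair need not be minimal, and leaves the case of several objects open.

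Although the pair is constructed sequentially, neither member is evaluated using the value of the other. This can be costly. For instance, a patient's covariates may determine which part of a glucose curve matters, and the reading there may determine which other covariate matters. Letting each summary depend on the earlier ones accommodates such mechanisms. Tandem sensor networks (Xu and Chen, 2012) and bottleneck fusion networks (Nagrani et al., 2021) work in this way. The analyst must then choose how many summaries to take from each modality, in what order, and in how many stages. The basic question is whether generosity in one of these choices can make up for economy in another.

When summaries consist of finitely many bits, the value of extra stages is understood through pointer chasing (Papadimitriou and Sipser, 1984; Nisan and Wigderson, 1993). Those bounds carry over to neural architectures of limited precision (Sanford et al., 2024), but a real summary can hold arbitrarily many bits. For differentiable messages, Abelson (1980) and Luo and Tsitsiklis (1991) bound the total number of reals exchanged. Topological arguments bound the dimension of a message space (Mount and Reiter, 1974) or of a single continuous encoder (DeVore et al., 1989). We know of no earlier hierarchy in the number of stages for continuous summaries, and of no classification of their architectures. Continuous maps are also known to defeat dimension counts, as in the superposition theorem of Kolmogorov (1957) and the adaptive measurements of Krieg et al.\ (2024).

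We prove three results, for any number of modalities. 1) If the object spaces contain cubes of an explicit dimension, one layered architecture can replace another exactly when it contains a copy of it. 2) The separating regressions can be built from linear encoders with polynomial coefficients, and they separate on every Euclidean box. For alternating scalar summaries the dimension requirement is sharp. 3) If the object spaces contain a closed disjoint union of cubes of all dimensions, the same order governs uniform approximation. An architecture that lacks the required copy then has worst-case total variation error at least $1/2$ on some regression.

Our examples are continuous forms of pointer chasing. The proof of the exact result adapts the adversary arguments of Raz and McKenzie (1999) and Mao et al.\ (2025), with covering dimension in place of counting. The proof of the approximate result measures level sets by cohomology, an idea of Lusternik and Schnirelmann developed by Gromov (2010) and Karasev (2014). Its main new step handles a modality whose few summaries are interleaved with many summaries of the others.

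Section~\ref{sec:model} defines layered reductions. Sections~\ref{sec:exact} and~\ref{sec:approx} treat exact and approximate reduction, and Section~\ref{sec:app} gives applications. Section~\ref{sec:conc} discusses limitations. The Appendix contains the proofs.

%==============================================================
\section{A layered sufficient reduction framework}\label{sec:model}
%==============================================================
\subsection{Setup}
Let $Z=(Z_1,\dots,Z_m)$, where $Z_j$ takes values in a complete separable metric space $\Omega_j$, and put $\Omega=\prod_j\Omega_j$. A Euclidean predictor counts as one modality. A \emph{regression} is a weakly continuous map $z\mapsto P_z$ giving the law of $Y\in\R$ conditional on $Z=z$. A \emph{box} is a product of nondegenerate compact intervals.

\begin{definition}[Architecture and reduction]\label{def:arch}
An \emph{architecture} $\fa$ is a finite set of units. Each unit $u$ has a modality $j(u)\in\{1,\dots,m\}$ and a layer $l(u)\in\{1,2,\dots\}$. A \emph{reduction} with architecture $\fa$ is a map $T=(T_u)_{u\in\fa}$ of the form
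\[
T_u(z)=\phi_u\big(z_{j(u)},\,(T_v(z))_{l(v)<l(u)}\big),
\]
where the encoders $\phi_u$ are continuous real functions. We write $|\fa|_j$ for the number of units of modality $j$.
\end{definition}

An architecture with one unit in each layer is a \emph{word}, written by listing its modalities in order. Every nonempty word has a unique decomposition into runs,
\begin{equation}\label{eq:runs}
w=j_1^{k_1}j_2^{k_2}\cdots j_r^{k_r},\qquad k_s\ge1,\quad j_s\ne j_{s+1}.
\end{equation}
A \emph{subword} is obtained by deleting letters, so it need not be contiguous.

\subsection{Sufficient reduction}
\begin{definition}[Sufficiency]\label{def:suff}
A reduction $T$ is \emph{sufficient on} $C\subseteq\Omega$ if $T(z)=T(z')$ implies $P_z=P_{z'}$ for $z,z'\in C$. The class $\mR(\fa)$ consists of the regressions for which some reduction with architecture $\fa$ is sufficient on $\Omega$.
\end{definition}

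The next proposition relates this definition to conditional independence.

\begin{proposition}\label{prop:suff}
(a) $T$ is sufficient on $\Omega$ if and only if $Y\indep Z\mid T(Z)$ under every law of $Z$.

(b) Suppose that under one law of $Z$ we have $P_Z=g\{T(Z)\}$ almost surely, with $g$ weakly continuous. Then $T$ is sufficient on the support of that law.

(c) Suppose that $\Omega$ is Euclidean and that $Y\indep Z\mid T(Z)$ under one law of $Z$. Suppose also that, on some nonempty open set, this law has a positive density and $T$ is continuously differentiable. Then $T$ is sufficient on some box.
\end{proposition}

\begin{remark}
(a) {\it Separate reduction is one layer.} The pair $(B^\top X,T(Z))$ of Soale (2026) is a reduction with one layer. Its encoders are continuous because the kernel is continuous.

(b) {\it Some regularity is needed.} Each $\Omega_j$ has a Borel injection into $\R$. With merely measurable encoders, one unit per modality would be sufficient for every regression.
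\end{remark}

%==============================================================
\section{Comparison of layered reductions}\label{sec:exact}
%==============================================================
\subsection{The comparison theorem}
\begin{definition}[Embedding]\label{def:embed}
We write $\fa\preceq\fb$ if there is an injection $\iota:\fa\to\fb$ that preserves modalities and satisfies
\[
l(u)<l(v)\ \text{ and }\ j(u)\ne j(v)\quad\Longrightarrow\quad l(\iota u)<l(\iota v).
\]
\end{definition}

For words, sorting the images within each run shows that $w\preceq w'$ exactly when $w$ is a subword of $w'$. In general, the greedy assignment in the proof of Lemma~\ref{lem:path} decides whether $\fa\preceq\fb$.

\begin{theorem}\label{thm:main}
Let $\fa$ and $\fb$ be architectures and put $k=\max_j|\fa|_j$. Suppose that each $\Omega_j$ contains a homeomorphic copy of the cube of dimension $k(k+1)(|\fb|_j+1)$. Then
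\[
\mR(\fa)\subseteq\mR(\fb)\quad\Longleftrightarrow\quad\fa\preceq\fb .
\]
\end{theorem}

Thus $\fb$ can replace $\fa$ only if it can reproduce the summaries of $\fa$ one by one. For infinite-dimensional Banach spaces the hypothesis holds for all $\fa$ and $\fb$.

\begin{remark}\label{rem:kolmogorov}
The analogous statement fails if a unit may read only selected earlier summaries. Let $Z_1\in[0,1]^2$, $Z_2\in C([0,1]^2)$ and $Y=Z_2(Z_1)+\epsilon$, with independent noise $\epsilon$. The natural reduction has a unit of modality~2 that reads two scalars. By Kolmogorov (1957), there are fixed continuous $a_1,\dots,a_5$ such that every $z_2$ equals $\sum_i\Phi_i\circ a_i$ for some continuous $\Phi_i$. A bounded linear surjection of Banach spaces has a continuous right inverse (Bartle and Graves, 1952), so the $\Phi_i$ can be chosen continuously in $z_2$. Five units that each read one scalar therefore replace the unit that reads two. Theorem~\ref{thm:main} rules out such substitutions among layered architectures.
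\end{remark}

\subsection{Separating regressions with Euclidean predictors}
Theorem~\ref{thm:main} rests on the following local statement. The true encoders are linear in the objects, while the competing encoders are arbitrary continuous functions.

\begin{theorem}\label{thm:local}
Let $w$ be the word \eqref{eq:runs}, let $k=\max_sk_s$, and let $M_1,\dots,M_m$ be positive integers. Let $\Omega_j=\R^{p_j}$, where $p_j\ge M_j$ if $k=1$ and $p_j\ge k(k+1)M_j$ otherwise. There are matrices $B_s(\cdot)$ with polynomial entries for which the reduction
\begin{equation}\label{eq:theta}
\theta_0=0,\qquad\theta_s=B_s(\theta_{s-1})^\top z_{j_s}\in\R^{k_s},\qquad\theta=(\theta_1,\dots,\theta_r),
\end{equation}
which has architecture $w$, has the following properties. Let $w\not\preceq\fb$, let $C\subset\Omega$ be any box, and let $T$ be any reduction on $C$ with architecture $\fb$.

(a) If $|\fb|_j<M_j$ for all $j$, there are $z,z'\in C$ with $T(z)=T(z')$ and $\theta(z)\ne\theta(z')$.

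(b) If $|\fb|_j+|w|_j<M_j$ for all $j$, they can be chosen with $\theta_r(z)\ne\theta_r(z')$.

When $k=1$ and $p_j=M_j$ for all $j$, one can take $B_s(t)=(1,t,\dots,t^{p_{j_s}-1})^\top$.
\end{theorem}

Since $C$ is arbitrary, Proposition~\ref{prop:suff} transfers the conclusion to a single predictor law. With a continuous link, it applies to every law whose support has an interior point. With continuously differentiable encoders and a density that is positive on an open set, it rules out $Y\indep Z\mid T(Z)$ with no condition on the link.

%==============================================================
\section{Approximate reduction and its theoretical properties}\label{sec:approx}
%==============================================================
Theorem~\ref{thm:main} leaves open whether the wrong architecture could be nearly sufficient. This is a separate question, because a set of large covering dimension can be uniformly close to one of small dimension.

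\begin{assumption}\label{ass:rich}
Each $\Omega_j$ contains a closed subset homeomorphic to the disjoint union of the cubes $[0,1]^N$, $N\ge1$.
\end{assumption}

In an infinite-dimensional Banach space, place an $N$-cube of diameter at most one around a point of norm $3N$. In the 2-Wasserstein space over $\R$, take the uniform laws on the points $3N+(i+x_i/2)/N$, $i\le N$, with $x\in[0,1]^N$. The assumption therefore covers functional and distributional predictors.

\begin{theorem}\label{thm:robust}
Under Assumption~\ref{ass:rich}, every nonempty word $w$ has a regression in $\mR(w)$, with a finite-valued response, that has the following property. For each $\fb$ with $w\not\preceq\fb$ there is a compact $C\subseteq\Omega$ such that every reduction $T$ with architecture $\fb$ has points $z,z'\in C$ with
\begin{equation}\label{eq:singular}
T(z)=T(z')\qquad\text{and}\qquad P_z,\ P_{z'}\ \text{mutually singular}.
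\end{equation}
The response is binary if $k_r=1$. More generally, whenever $\fa\not\preceq\fb$, some regression in $\mR(\fa)$ has this property for $\fb$.

If only architectures $\fb$ with at most $K$ units are considered, it is enough that each $\Omega_j$ contain one cube whose dimension depends on $K$ and on $w$ or $\fa$.
\end{theorem}

\begin{corollary}\label{cor:fit}
Take the regression and the architecture $\fb$ of Theorem~\ref{thm:robust}. Let $\widehat P_z=g\{T(z)\}$, where $T$ has architecture $\fb$ and $g$ is arbitrary. Then
\[
\sup_{z\in C}d_{\rm TV}(\widehat P_z,P_z)\ge\tfrac12 .
\]
For every law of $Z$ with full support and every $\Lambda<\infty$, there is also $c>0$ such that $\mathbb E\,d_{\rm TV}(\widehat P_Z,P_Z)\ge c$ for all such fits that are $\Lambda$-Lipschitz in $z$ for total variation.
\end{corollary}

These bounds do not depend on how the fit was obtained or on the sample size. For a binary response, the constant prediction $1/2$ already has worst-case error $1/2$.

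\begin{remark}
(a) {\it Joint continuity matters here.} The proof of Theorem~\ref{thm:local} needs each encoder to be continuous only in its own object. Theorem~\ref{thm:robust} also needs continuity in the earlier summaries. Without it, $O(\log k)$ adaptively chosen continuous functionals locate a point of $\R^k$ to any precision (Krieg et al., 2024), and the theorem would fail for $w=1^k$.

(b) {\it Average error needs a modulus of continuity.} Under one fixed law, a single continuous scalar can label finitely many small disjoint compact sets that carry nearly all the mass of a modality. The Lipschitz restriction in Corollary~\ref{cor:fit} therefore cannot simply be dropped.
\end{remark}

%==============================================================
\section{Applications}\label{sec:app}
%==============================================================
Let $m=2$, and let $w=1212\cdots$ be the alternating word with $L+1$ letters. It embeds in no architecture with at most $L$ layers.

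{\it Example 1: Two functional or distributional predictors.} By Theorem~\ref{thm:robust}, some binary regression is reduced exactly by $L+1$ scalars, while every reduction with $L$ layers confuses a point where $Y=0$ surely with a point where $Y=1$ surely. This holds at every finite width. For $L=1$ it covers separate reductions with any continuous kernel and any finite envelope dimension. For general $L$ it covers continuous networks whose branches interact only through finite-dimensional bottlenecks, with the final readout counted as a layer. The branches may be arbitrarily large and may use exact real arithmetic.

{\it Example 2: Two Euclidean predictors.} Regard $X,Z\in\R^p$ as polynomials of degree less than $p$. Put $\theta_1=X(0)$, $\theta_2=Z(\theta_1)$, $\theta_3=X(\theta_2)$, and so on, and let $Y=\theta_{L+1}+\epsilon$ with independent normal noise. With $L+1$ layers, $L+1$ scalars suffice for every $p$. With $L$ layers, Theorem~\ref{thm:local}(b) shows that one modality must supply at least $p-\lceil(L+1)/2\rceil$ scalars.

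If instead the law of $Y$ determines all the $\theta_s$, part (a) shows that one modality must supply $p$ scalars, so it is not reduced at all. This bound is attained. For $w=121$, the first layer can report $X$ and the second can report $\theta_2$.

{\it Example 3: The width of a single stage.} Let $w=1^k2$, so that modality~2 is read at a location described by $k$ summaries of modality~1. Suppose that every unit of modality~2 in $\fb$ is preceded by fewer than $k$ units of modality~1. Then $w\not\preceq\fb$. Under Assumption~\ref{ass:rich}, \eqref{eq:singular} holds however many summaries of modality~2 are interleaved and however many summaries of modality~1 follow.

%==============================================================
\section{Conclusion}\label{sec:conc}
%==============================================================
On object spaces of sufficiently high dimension, continuous layered reductions are ordered by embedding. Under Assumption~\ref{ass:rich} the same order governs uniform approximation. A list of structural dimensions, one for each modality, therefore does not describe how far a multimodal regression can be reduced. Under that assumption, each word is the least sufficient architecture of some regression.

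The results concern what a reduction can represent, and they give no estimation rates. The dimension condition in Theorem~\ref{thm:local}(a) is sharp for alternating words, but we do not claim this for longer runs. The cubes used for Theorem~\ref{thm:robust} have dimension exponential in the number of competing units.

It remains to select an architecture from data, and to classify the sparsely connected networks of Remark~\ref{rem:kolmogorov}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abelson, H. (1980). Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 27:384--392.

Bartle, R. G. and Graves, L. M. (1952). Mappings between function spaces. \emph{Trans. Amer. Math. Soc.}, 72:400--413.

Blackwell, D. (1956). On a class of probability spaces. \emph{Proc. Third Berkeley Symp.}, 2:1--6.

Boltyanskii, V. G., Ryshkov, S. S., and Shashkin, Yu. A. (1960). On $k$-regular imbeddings and their application to the theory of approximation of functions. \emph{Uspekhi Mat. Nauk}, 15(6):125--132.

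Chiaromonte, F., Cook, R. D., and Li, B. (2002). Sufficient dimension reduction in regressions with categorical predictors. \emph{Ann. Statist.}, 30:475--497.

DeVore, R. A., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478.

Gromov, M. (2010). Singularities, expanders and topology of maps. Part 2. \emph{Geom. Funct. Anal.}, 20:416--526.

Hurewicz, W. and Wallman, H. (1941). \emph{Dimension Theory}. Princeton University Press.

Karasev, R. (2014). Covering dimension using toric varieties. \emph{Topology Appl.}, 177:59--65.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956.

Krieg, D., Novak, E., and Ullrich, M. (2024). How many continuous measurements are needed to learn a vector? arXiv:2412.06468.

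Lee, K.-Y., Li, B., and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. \emph{Ann. Statist.}, 41:221--249.

Luo, Z.-Q. and Tsitsiklis, J. N. (1991). On the communication complexity of solving a polynomial equation. \emph{SIAM J. Comput.}, 20:936--950.

Mao, X., Yang, G., and Zhang, J. (2025). Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. \emph{Proc. ITCS}.

Mount, K. and Reiter, S. (1974). The informational size of message spaces. \emph{J. Econom. Theory}, 8:161--192.

Nagrani, A., Yang, S., Arnab, A., Jansen, A., Schmid, C., and Sun, C. (2021). Attention bottlenecks for multimodal fusion. \emph{Proc. NeurIPS}.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22:211--219.

Papadimitriou, C. H. and Sipser, M. (1984). Communication complexity. \emph{J. Comput. System Sci.}, 28:260--269.

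Raz, R. and McKenzie, P. (1999). Separation of the monotone NC hierarchy. \emph{Combinatorica}, 19:403--435.

Sanford, C., Hsu, D., and Telgarsky, M. (2024). Transformers, parallel computation, and logarithmic depth. \emph{Proc. ICML}.

Soale, A.-N. (2026). Sufficient dimension reduction with multimodal predictor objects. arXiv:2611.13460.

Xu, G. and Chen, B. (2012). The sufficiency principle for decentralized data reduction. arXiv:1207.3265.

Yin, X. and Hilafu, H. (2015). Sequential sufficient dimension reduction for large $p$, small $n$ problems. \emph{J. R. Stat. Soc. B}, 77:879--892.
\par\endgroup

\appendix
%==============================================================
\section{Proofs}
%==============================================================
\begin{proof}[Proof of Proposition~\ref{prop:suff}]
(a) On a Polish space, a Borel function that is constant on the level sets of a Borel map $T$ into $\R^K$ is $\sigma(T)$-measurable (Blackwell, 1956). Applied to $z\mapsto\int h\,dP_z$, this gives conditional independence under every law. Conversely, if $T(z)=T(z')$, conditional independence under the uniform law on $\{z,z'\}$ gives $P_z=P_{z'}$.

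(b) Continuous maps that agree almost surely agree on the support.

(c) On the open set, $P_z=g\{T(z)\}$ Lebesgue almost everywhere for a measurable $g$. Near a point where the derivative of $T$ has maximal rank, the constant rank theorem gives $C^1$ coordinates $(\xi,\zeta)$ on a product of intervals in which $T$ is an injective function of $\xi$ alone. For bounded continuous $h$, the continuous function $\int h\,dP_z$ agrees almost everywhere with a function of $\xi$. It therefore depends only on $\xi$. Any box inside this chart will do.
\end{proof}

\subsection{Reduction to words}
\begin{lemma}\label{lem:simulate}
If $\fa\preceq\fb$, then $\mR(\fa)\subseteq\mR(\fb)$.
\end{lemma}
\begin{proof}
Let unit $\iota u$ output $T_u$, and let the unused units output zero. The inputs of $T_u$ from other modalities are available in earlier layers of $\fb$. Its inputs from its own modality can be recomputed from these and from $z_{j(u)}$, layer by layer and continuously.
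\end{proof}

\begin{lemma}\label{lem:split}
The word \eqref{eq:runs} is not a subword of $w'$ if and only if $w'$ is a concatenation of possibly empty pieces
\begin{equation}\label{eq:split}
w'=w'_1\cdots w'_r\qquad\text{with}\qquad|w'_s|_{j_s}<k_s\quad(s\le r).
\end{equation}
\end{lemma}
\begin{proof}
Suppose \eqref{eq:split} holds. In any occurrence of $w$, induction shows that the last letter of run $s$ lies after $w'_s$. This is impossible for $s=r$.

Conversely, let $w'_s$ be, in turn, the longest prefix of the remaining word with fewer than $k_s$ letters $j_s$. Suppose something remains after $w'_r$. Then each $w'_s$ contains $k_s-1$ letters $j_s$ and is followed immediately by another. Since $j_s\ne j_{s+1}$, these letters form an occurrence of $w$.
\end{proof}

A \emph{listing} of $\fb$ is a word obtained by arranging its units in nondecreasing order of layer. A reduction with architecture $\fb$ is also a reduction for each of its listings.

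\begin{lemma}\label{lem:path}
If $\fa\not\preceq\fb$, there are a word $w\preceq\fa$ and a listing $w'$ of $\fb$ such that $w$ is not a subword of $w'$. If $\fa$ is a word, one can take $w=\fa$.
\end{lemma}
\begin{proof}
Append to $\fb$ infinitely many dummy layers, each with one unit of every modality. In both architectures, order the units of each modality by layer, breaking ties arbitrarily. Process the units of $\fa$ by layer, respecting these orders. For a unit $u$, let
\[
\lambda(u)=\max\{l(\iota v):\ l(v)<l(u),\ j(v)\ne j(u)\},\qquad\max\emptyset=0 .
\]
Let $u^-$ be the preceding unit of the same modality, if there is one. Define $\iota u$ as the first unit of modality $j(u)$ that lies beyond layer $\lambda(u)$ and comes after $\iota u^-$. This embeds $\fa$ in the extended architecture, so some $\iota u$ is a dummy.

Walk backwards from that $u$. If $\iota u$ is not the first unit of its modality beyond layer $\lambda(u)$, it is the next one after $\iota u^-$, and we step to $u^-$. Otherwise we step to a unit attaining $\lambda(u)$, or stop if $\lambda(u)=0$. Each step leads to a unit processed earlier, so the walk ends. Read forwards, it spells a word $w$, whose runs we write as in \eqref{eq:runs}. The layers in $\fa$ never decrease along $w$ and increase at each change of modality. Hence $w\preceq\fa$.

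Let $e_s$ be the image of the last unit of run $s$, let $L_s=l(e_s)$, and put $L_0=0$. Run $s$ is mapped onto the first $k_s$ units of modality $j_s$ beyond layer $L_{s-1}$. List the extended architecture by layer, keeping the order within each modality and placing modality $j_s$ last in layer $L_s$. Cut the list immediately before $e_1,\dots,e_r$. The $s$th piece has exactly $k_s-1$ letters $j_s$. The first $r$ pieces contain all of $\fb$, because $e_r$ is a dummy. Deleting the dummies gives \eqref{eq:split}.

If $\fa$ is a word, it contains $w$ as a subword, so it is not a subword of $w'$ either.
\end{proof}

\subsection{Proofs for exact reduction}
Here $\dim$ denotes covering dimension. We use the following facts about subsets of Euclidean space (Hurewicz and Wallman, 1941, Chapters III, IV and VI).
\begin{itemize}
\item[(D1)] Dimension is monotone under inclusion and has its usual value on boxes and affine subspaces.
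\item[(D2)] A countable union of compact sets of dimension at most $d$ has dimension at most $d$.
\item[(D3)] A continuous real function on a nonempty compact set $A$ has a nonempty level set of dimension at least $\dim A-1$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
{\it Construction.} Put $d_j=M_j$ if $k=1$ and $d_j=(k+1)M_j$ otherwise. There is a polynomial map $\psi_j:\R^k\to\R^{d_j}$ whose values at any $M_j$ distinct points are linearly independent. For $k=1$, take $(1,t,\dots,t^{M_j-1})$.

For general $k$ we use general position, as in Boltyanskii et al.\ (1960). By interpolation, the vector $\mu(t)$ of all monomials of degree less than $M_j$ has the independence property. The unit vectors of the form $\sum_{i\le M_j}c_i\mu(t_i)$ make up a semialgebraic set of dimension less than $d_j$. Among matrices with $d_j$ rows, those annihilating a given unit vector have codimension $d_j$. Hence some matrix $W$ annihilates none of these vectors, and we take $\psi_j=W\mu$.

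We use only $kd_j$ coordinates of $z_j$ and freeze the others. So assume $p_j=kd_j$, and view $z_j$ as a $k\times d_j$ matrix. For $h\le k$, let $\Lambda_j^h(t)z_j$ be the first $h$ coordinates of $z_j\psi_j(t)$. Identifying $\R^h$ with $\R^h\times\{0\}\subseteq\R^k$, define
\[
\theta_s=\Lambda_{j_s}^{k_s}(\theta_{s-1})z_{j_s}.
\]
This has the form \eqref{eq:theta}.

{\it The invariants.} By Lemma~\ref{lem:path}, we may assume that $T$ has as its architecture a word $w'$ that does not contain $w$ as a subword. We read $w'$ letter by letter, and write $n_j$ for the number of letters $j$ read so far. We maintain nonempty compact sets $A_j$, finite sets $F_j\subset\R^k$, integers $1\le h_j(t)\le k$ for $t\in F_j$, a run index $s\le r$ and an integer $1\le\rho\le k_s$. They satisfy:
\begin{itemize}
\item[(I1)] The summaries read so far and $\theta_0,\dots,\theta_{s-1}$ are constant on $\prod_jA_j\subseteq C$.
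\item[(I2)] For $t\in F_j$, the map $\Lambda_j^{h_j(t)}(t)$ is constant on $A_j$, and
\[
\dim A_j\ge p_j-n_j-\sum_{t\in F_j}\{h_j(t)-1\}.
\]
\item[(I3)] Every level set of $\theta_s$ in $A_{j_s}$ has dimension at most $\dim A_{j_s}-\rho$.
\item[(I4)] The letters read so far contain the subword $j_1^{k_1}\cdots j_{s-1}^{k_{s-1}}j_s^{k_s-\rho}$.
\end{itemize}
In (I3), $\theta_s$ is a function of $z_{j_s}$ alone by (I1). Initially the $A_j$ are the factors of $C$, the $F_j$ are empty, $s=1$ and $\rho=k_1$. Then (I3) holds because $\psi_{j_1}(0)\ne0$.

The sets $F_j$ will grow by one point at a time. As long as $|F_j|\le M_j$, the linear constraints in (I2) are independent, so $\dim A_j\le p_j-\sum_{t\in F_j}h_j(t)$. Comparing with (I2) gives $|F_j|\le n_j<M_j$. By induction, this bound holds throughout.

{\it Ordinary steps.} Let the next letter be $j$. By (I1), its summary is a continuous function on $A_j$. If $j\ne j_s$, or if $j=j_s$ and $\rho\ge2$, replace $A_j$ by a level set given by (D3). In the second case also decrease $\rho$ by one. All four invariants persist.

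{\it Critical steps.} Suppose $j=j_s$ and $\rho=1$. Then $s<r$, since otherwise (I4) would make $w$ a subword of $w'$. Put $j'=j_{s+1}\ne j$ and $h=k_{s+1}$.

First we prepare modality $j'$. Suppose that for some $t\notin F_{j'}$ the map $\Lambda_{j'}^h(t)$ has a nonempty level set in $A_{j'}$ of dimension at least $\dim A_{j'}-(h-1)$. Replace $A_{j'}$ by this level set, and add $t$ to $F_{j'}$ with $h_{j'}(t)=h$. The invariants persist. Since $|F_{j'}|\le n_{j'}$, this can be repeated only finitely often. When it stops,
\begin{equation}\label{eq:clean}
\text{for all }t\notin F_{j'},\text{ every level set of }\Lambda_{j'}^h(t)\text{ in }A_{j'}\text{ has dimension at most }\dim A_{j'}-h .
\end{equation}

Next, $A_j$ is the union of the level sets $\{\theta_s=t\}$ for $t\in F_{j'}$ and the compact sets $\{\operatorname{dist}(\theta_s,F_{j'})\ge1/i\}$ for $i\ge1$. By (I3) and (D2), one of the latter has the same dimension as $A_j$. Replace $A_j$ by it, and then by a level set of the new summary given by (D3).

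If every level set of $\theta_s$ in the resulting $A_j$ has smaller dimension than $A_j$, keep $s$ and $\rho=1$. Otherwise replace $A_j$ by a level set of $\theta_s$ of the same dimension. Now $\theta_s$ is constant, with a value outside $F_{j'}$. Move to run $s+1$ and set $\rho=k_{s+1}$. Then (I3) follows from \eqref{eq:clean}, and (I4) holds because the letter just read completes run $s$. In both cases (I1) and (I2) persist.

{\it Conclusion.} After the last letter, $T$ is constant on $\prod_jA_j$, while $\theta_s$ is not, by (I3). This proves (a).

For (b), split $w'$ as in \eqref{eq:split}. For each $s<r$, insert at the start of $w'_{s+1}$ a run $j_s^{k_s}$ that outputs $\theta_s$. The new word still satisfies \eqref{eq:split}, and it has at most $|\fb|_j+|w|_j$ letters $j$. Apply (a) to the enlarged reduction. The two points obtained agree in $T,\theta_1,\dots,\theta_{r-1}$, so they differ in $\theta_r$.
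\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:simulate} gives one direction. Suppose $\fa\not\preceq\fb$, and take $w$ and $w'$ from Lemma~\ref{lem:path}. The runs of $w$ have length at most $k$. By Tietze's theorem, the coordinates of the cube in $\Omega_j$ extend continuously to $\Omega_j$. Define $\theta$ through these coordinates by Theorem~\ref{thm:local}, with $M_j=|\fb|_j+1$.

Let the binary digits of $Y$ be conditionally independent, with log odds equal to the coordinates of $\theta$. Then $P_z=P_{z'}$ exactly when $\theta(z)=\theta(z')$. This regression lies in $\mR(w)\subseteq\mR(\fa)$. By Theorem~\ref{thm:local}(a) it does not lie in $\mR(w')$, which contains $\mR(\fb)$.
\end{proof}

\subsection{Proofs for approximate reduction}
Let $\TT=\R/2\mathbb Z$. We work on manifolds of the form $\R^\nu\times\TT^N$. For a set $S$ of circle coordinates, let $\omega_S$ be the wedge product of their differentials in a fixed order. Call $S$ \emph{dead} on a compact set $E$ if $\omega_S$ is exact on a neighborhood of $E$, and \emph{live} otherwise. The empty set of coordinates is live exactly when $E\ne\emptyset$.

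\begin{lemma}\label{lem:live}
(i) If $S$ is dead on $E$, every superset of $S$ is dead on every compact subset of $E$. Moreover, $\omega_S$ is globally cohomologous to a form that vanishes near $E$.

(ii) $S$ is live on $E$ if and only if every neighborhood of $E$ contains a smooth $|S|$-cycle on which $\omega_S$ has nonzero integral. For sets $S,S'$ of coordinates of two factors, $S\cup S'$ is live on $E\times E'$ if and only if $S$ is live on $E$ and $S'$ is live on $E'$.

(iii) Let $F$ be a continuous map from $E$ to a metric space. If $S$ is dead on $F^{-1}(q)$, it is dead on the preimage of some closed neighborhood of $q$.

(iv) Let $S$ be live on $E$ and let $x\in S$. Then $S\setminus\{x\}$ is live on $E\cap\{x=c\}$ for each $c\in\TT$, and on $E\cap\{x=x'\}$ for each $x'\in S\setminus\{x\}$.
\end{lemma}
\begin{proof}
For (i), an exact form wedged with a closed form is exact, and a primitive can be extended by a cutoff. The first statement of (ii) is de Rham's theorem. The second follows by taking products of cycles in one direction and pulling back a primitive in the other. For (iii), compactness shows that every neighborhood of $F^{-1}(q)$ contains the preimage of a neighborhood of $q$.

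For (iv), let $\xi$ denote $x-c$ or $x-x'$, so that $\omega_S=\pm d\xi\wedge\omega_{S\setminus\{x\}}$. The form $d\xi$ is cohomologous to a bump form $\chi(\xi)d\xi$ supported arbitrarily close to $\{\xi=0\}$. If $E\cap\{\xi=0\}$ is empty, a narrow bump vanishes near $E$. If $\omega_{S\setminus\{x\}}=d\zeta$ near $E\cap\{\xi=0\}$, then for a narrow bump $\chi(\xi)d\xi\wedge\zeta$ extends by zero to a neighborhood of $E$. In both cases $\omega_S$ is exact near $E$, a contradiction.
\end{proof}

The next lemma is a form of the Lusternik--Schnirelmann product argument in which distant sets may reuse coordinates.

\begin{lemma}\label{lem:patch}
(a) Let $E$ be the union of finitely many compact sets $E_i$, and let $S_i\subseteq S$ be dead on $E_i$. Suppose $S_i\cap S_{i'}=\emptyset$ whenever $i\ne i'$ and $E_i\cap E_{i'}\ne\emptyset$. Then $S$ is dead on $E$.

(b) Let $E$ be compact and let $F:E\to\R^d$ be continuous. Consider a finite family of nonempty subsets of $S$, called blocks, each of which meets at most $\Delta$ blocks, itself included. If at least $3^d\Delta$ blocks are dead on every nonempty level set of $F$, then $S$ is dead on $E$.
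\end{lemma}
\begin{proof}
(a) Discard the empty $E_i$, so that all $S_i$ are nonempty. Choose smooth global forms $\zeta_i$ with $d\zeta_i=\omega_{S_i}$ near $E_i$. Arrange that $\zeta_i$ and $\zeta_{i'}$ have disjoint supports whenever $E_i\cap E_{i'}=\emptyset$.

Let $I$ be a set of indices whose $S_i$ are pairwise disjoint, with union $S_I$. Write $\omega_S=\pm\bigwedge_{i\in I}\omega_{S_i}\wedge\omega_{S\setminus S_I}$, and let $\omega^I$ be the form obtained by replacing each $\omega_{S_i}$ by $-d\zeta_i$. The replacement preserves degrees, so $\omega^I$ does not depend on the order of $I$. We have $\omega^\emptyset=\omega_S$, and every other $\omega^I$ is exact.

At a given point, let $J$ be the set of $i$ for which the support of $\zeta_i$ contains the point. The sets $S_i$, $i\in J$, are pairwise disjoint. At this point, therefore,
\[
\sum_I\omega^I=\pm\bigwedge_{i\in J}(\omega_{S_i}-d\zeta_i)\wedge\omega_{S\setminus S_J}.
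\]
Near $E_i$ we have $i\in J$, and the corresponding factor vanishes. Thus $\sum_I\omega^I=0$ near $E$, and $\omega_S$ is exact there.

(b) Partition $\R^d$ by a grid of closed cubes. By Lemma~\ref{lem:live}(iii) and a Lebesgue number argument, a fine enough grid has at least $3^d\Delta$ blocks dead on the preimage of each cube that meets $F(E)$. Each cube touches $3^d-1$ others. We can therefore choose, one cube at a time, a dead block disjoint from those already chosen for its neighbors. Now apply (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
{\it Step 1: the regression.} Put $\bar k=\max_sk_s$ and $k_0=0$. For $K\ge1$ let
\[
\ell=3^{K+2\bar k},\qquad R=2(4\ell)^{\bar k},\qquad n=R^r .
\]
A \emph{table of level $s$} assigns an entry in $[0,1]^{k_s}$ to each vertex of the grid $\{0,1/n,\dots,1\}^{k_{s-1}}$. The table of level 1 has a single entry. Multilinear interpolation on the closed grid cells turns a table into a map $[0,1]^{k_{s-1}}\to[0,1]^{k_s}$. Give modality $j$ one table for each level $s$ with $j_s=j$. Its data then form a point of a cube $C_{j,K}$.

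By Assumption~\ref{ass:rich}, the disjoint union of the $C_{j,K}$ over $K$ embeds as a closed subset of $\Omega_j$. By Tietze's theorem, evaluation of the table of level $s$ extends to a continuous map $\Phi_s:\Omega_{j_s}\times\R^{k_{s-1}}\to[0,1]^{k_s}$. Define $\theta_s=\Phi_s(z_{j_s},\theta_{s-1})$. Let the $k_r$ binary digits of $Y$ be conditionally independent, with success probabilities equal to the coordinates of $\theta_r$. This regression lies in $\mR(w)$. If only one $K$ is of interest, only the cubes $C_{j,K}$ are needed.

Let $\fb$ have at most $K$ units and satisfy $w\not\preceq\fb$, and put $C=\prod_jC_{j,K}$. By Lemmas~\ref{lem:split} and~\ref{lem:path}, we may assume that $T$ has as its architecture a word of the form \eqref{eq:split}. It suffices to find two points of $C$ with the same $T$, at which some coordinate of $\theta_r$ equals $0$ and $1$ respectively.

{\it Step 2: smoothing.} Parametrize each coordinate of $C$ by the map $\TT\to[0,1]$ that sends $x$ to its distance $|x|$ from zero. This map is the identity on $[0,1]\subset\TT$. Each modality now ranges over a torus.

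Approximate the encoders, uniformly on compact sets, by smooth functions. By joint continuity, the resulting reductions converge uniformly to $T$. If each has a pair of points as required, a convergent subsequence of pairs gives one for $T$. We may therefore assume that the encoders are smooth.

{\it Step 3: the induction.} For $s=1,\dots,r$ we construct compact subsets $A_j$ of the tori, an entry $x\in\TT^{k_s}$ of the table of level $s$, and, for each $i>s$, a cube $Q_i$ in the grid of level $i$ with $R^{r-s}$ cells on a side. On $\prod_jA_j$ they satisfy:
\begin{itemize}
\item[(J1)] The summaries in $w'_1\cdots w'_{s-1}$ are constant.
\item[(J2)] $\theta_s=|x|$, coordinate by coordinate.
\item[(J3)] The coordinates of $x$ and of the entries at the grid points of all the $Q_i$ form a live set.
\end{itemize}
For $s=1$, take the full tori. Suppose that stage $s<r$ has been reached. Write
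\[
k=k_s,\qquad A=A_{j_s},\qquad B=\prod_{j\ne j_s}A_j .
\]

Shrink $Q_{s+1}$ to a cube $Q\subseteq[0,1]^k\subset\TT^k$ with $4\ell$ cells on a side. For $i\ge s+2$, the cube $Q_i$ contains $R/2$ disjoint closed subcubes with $R^{r-s-1}$ cells on a side. Assign a different such subcube $Q_{i,c}$ to each cell $c$ of $Q$. Define two sets of coordinates:
\begin{itemize}
\item $U_c$ consists of the entries on those $Q_{i,c}$ with $j_i=j_s$.
\item $V_c$ consists of the entries on those $Q_{i,c}$ with $j_i\ne j_s$, together with the entries of level $s+1$ at the vertices of $c$.
\end{itemize}
Since $j_{s+1}\ne j_s$, each $V_c$ consists of coordinates of $B$. The $U_c$ are pairwise disjoint, and each $V_c$ meets at most $3^k$ of the $V_{c'}$. Put $U=\bigcup_cU_c$ and $V=\bigcup_cV_c$. By (J3) and Lemma~\ref{lem:live}, the coordinates of $x$ together with $U$ are live on $A$, and $V$ is live on $B$.

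Substitute the constants of (J1) into the encoders of $w'_s$. The summaries in this piece then form a smooth map $\tau(a,b)$ on the whole torus. Its level sets in $A\times B$ have the form $A_q\times B_q$, where $A_q$ and $B_q$ consist of the points whose encoders are consistent with the values $q$. The set $B_q$ is a product over modalities.

Let $y(a,b)\in\R^\nu$ be the summaries of modality $j_s$ in this piece. By \eqref{eq:split}, $\nu<k$. The other summaries are computed from $y$ and $b$. Hence
\[
\tau=\sigma\circ\pi,\qquad\pi(a,b)=(y(a,b),b),
\]
with $\sigma$ smooth. The level set $\{\sigma=q\}$ in $\R^\nu\times B$ is a single point times $B_q$.

\medskip\noindent{\bf Claim.} There are a value $q$, cells $c,c'$ of $Q$ and a point $t\in c$ such that $U_{c'}$ is live on $A_q\cap\{x=t\}$ and $V_c$ is live on $B_q$.
\medskip

Given the claim, replace $A$ and $B$ by these two sets. Using Lemma~\ref{lem:live}(iv) repeatedly, restrict modality $j_{s+1}$ so that the entries at all vertices of $c$ equal one of them, $x'$. Since $\theta_s=t\in c$, interpolation gives $\theta_{s+1}=|x'|$. For $i\ge s+2$, replace $Q_i$ by $Q_{i,c'}$ if $j_i=j_s$, and by $Q_{i,c}$ otherwise. Then (J1)--(J3) hold at stage $s+1$.

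{\it Step 4: proof of the claim.} Let $G$ be the set of pairs $(q,t)$ in the image of $A\times B$ under $(\tau,x)$ for which some $U_{c'}$ is live on $A_q\cap\{x=t\}$. By Lemma~\ref{lem:live}(ii) and (iii), $G$ is compact. Write $G_q=\{t:(q,t)\in G\}$, and define the compact sets
\[
H=\{(a,b)\in A\times B:(\tau,x)\in G\},\qquad D=\{q:G_q\text{ meets at least }\ell\text{ cells of }Q\}.
\]
Suppose the claim is false. We modify $\omega_V$, $\omega_x$ and $\omega_U$ in turn, within their cohomology classes.

\emph{The form $\omega_V$.} For $q\in D$, at least $\ell\ge3^K3^k$ of the blocks $V_c$ are dead on $B_q$. Apply Lemma~\ref{lem:patch}(b) to $\sigma$ on
\[
E_1=\{(y,b)\in\R^\nu\times B:\sigma(y,b)\in D\}.
\]
This set is compact because $y$ is a subvector of $\sigma(y,b)$. We find that $V$ is dead on $E_1$. So $\omega_V$ is cohomologous, in the variables $(y,b)$, to a form $\beta$ that vanishes on an open set $N_1\supseteq E_1$.

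\emph{The form $\omega_x$.} The set $H'=H\setminus\pi^{-1}(N_1)$ is compact, and $\tau(H')$ misses $D$. Let $q\in\tau(H')$, and let $W_q$ be the union of the cells of $Q$ that meet $G_q$. There are fewer than $\ell$ such cells. Since $G$ is compact, $q$ has an open neighborhood $O_q$ such that $G_{q'}\cap Q\subseteq W_q$ for all $q'\in O_q$.

Each component of $W_q$ has diameter less than $\ell/n$ in the maximum norm. Pick a point $t_0$ in each component. Using cutoffs, choose a smooth $e_q:\TT^k\to\R^k$ with $\|e_q\|_\infty\le\ell/n$ that equals $t_0-t$ near each component.

Choose finitely many smooth functions $\chi_i\ge0$, supported in sets $O_{q_i}$, whose sum is at most one and equals one near $\tau(H')$. Define
\[
h=x+\sum_i\chi_i(\tau)\,e_{q_i}(x).
\]
This map into $\TT^k$ is homotopic to $x$ and stays within $\ell/n$ of it. Let $\alpha$ be a $k$-form on $\TT^k$ that is cohomologous to the volume form and supported within $1/n$ of the center of $Q$. Then
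\[
\gamma=h^*\alpha\wedge\pi^*\beta
\]
is cohomologous to $\omega_x\wedge\omega_V$.

Let $N_2$ be the open set of points near which $\gamma$ is the pullback of some form under $\pi$. We check that $H\subseteq N_2$.
\begin{itemize}
\item Near a point of $H\setminus H'$, the form $\pi^*\beta$ vanishes.
\item Near a point of $H'$ with $x\notin Q$, the form $h^*\alpha$ vanishes, because $x$ is more than $2\ell/n$ from the center of $Q$.
\item At a point of $H'$ with $x\in Q$, we have $x\in W_{q_i}$ whenever $\tau$ lies in the support of $\chi_i$. Near this point, $h=\sum_i\chi_i(\tau)t_i$ for constants $t_i$. So $h$ is locally a function of $\tau=\sigma\circ\pi$.
\end{itemize}

\emph{The form $\omega_U$.} The compact set $E_3=(A\times B)\setminus N_2$ misses $H$. If $U$ is empty, then $H=A\times B$ and $E_3$ is empty. Otherwise, all $(4\ell)^k\ge\ell$ blocks $U_c$ are nonempty, and they are dead on every level set of $(\tau,x)$ in $E_3$. Embed $\TT^k$ in $\R^{2k}$ and apply Lemma~\ref{lem:patch}(b) with $\Delta=1$. In either case, $\omega_U$ is cohomologous to a form $\eta$ that vanishes on an open set $N_3\supseteq E_3$.

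\emph{The contradiction.} The open set $N_2\cup N_3$ contains $A\times B$, and hence a product of neighborhoods of $A$ and $B$. By Lemma~\ref{lem:live}(ii), these neighborhoods contain smooth cycles $\Gamma_A$ and $\Gamma_B$ with
\[
\int_{\Gamma_A}\omega_x\wedge\omega_U\ne0,\qquad\int_{\Gamma_B}\omega_V\ne0 .
\]
By Stokes' theorem, $\int_{\Gamma_A\times\Gamma_B}\gamma\wedge\eta\ne0$.

However, the integrand vanishes pointwise on each product of simplices. Over $N_3$ this holds because $\eta=0$. Over $N_2$, the form $\gamma$ has degree $k+|V|$ and is locally a pullback under $\pi$. The simplices of $\Gamma_B$ have dimension $|V|$, so $\pi$ has rank at most $\nu+|V|<k+|V|$ on such a product. Thus $\gamma$ vanishes there. This contradiction proves the claim.

{\it Step 5: the last piece.} At stage $r$, fix a point in each $A_j$ with $j\ne j_r$. On $A=A_{j_r}$, the reduction $T$ is then determined by the summaries $y\in\R^\nu$ of modality $j_r$ in $w'_r$, and $\nu<k_r$.

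Suppose that each single coordinate $x_i$ is dead on every level set of $y$ in $A$. By Lemma~\ref{lem:live}(iii), each is dead on the preimage of every small enough cube. Cover $\R^\nu$ by $\nu+1$ families of pairwise disjoint small closed cubes. Such families are obtained by slightly shrinking the cubes of a fine grid and shifting them along the diagonal by multiples of $1/(\nu+1)$ of the mesh. Assign the coordinate $x_i$ to the $i$th family. Lemma~\ref{lem:patch}(a) shows that the coordinates of $x$ are dead on $A$, contrary to (J3).

Hence some $x_i$ is live on a level set of $y$. By Lemma~\ref{lem:live}(iv), this level set contains a point with $x_i=0$ and a point with $x_i=1$. By (J2), these are the points required in Step 1.

Finally, if $\fa\not\preceq\fb$, take $w$ and $w'$ from Lemma~\ref{lem:path}. The regression built for $w$ lies in $\mR(\fa)$ by Lemma~\ref{lem:simulate}. It satisfies \eqref{eq:singular} for every reduction with architecture $w'$, and hence for every reduction with architecture $\fb$.
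\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fit}]
The fit takes the same value at the two points in \eqref{eq:singular}, whose true laws are at distance one. Its error is therefore at least $1/2$ at one of them, say $z_0\in C$.

The response is finite-valued, so $P_z$ is continuous in total variation. By compactness, there is $\delta>0$ such that $P_z$ and every $\Lambda$-Lipschitz fit change by at most $1/8$ between a point of $C$ and any point within distance $\delta$ of it. The error is then at least $1/4$ on the ball of radius $\delta$ about $z_0$. Cover $C$ by finitely many balls of radius $\delta/2$. Each has positive probability, and one of them lies in the ball about $z_0$. Take $c$ to be a quarter of the smallest of these probabilities.
\end{proof}

\end{document}
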